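# Convex Approaches to Computing Bertrand-Nash Equilibria with Endogenous Products Under Mixed-Logit Demand: Uniqueness and Efficient Methods for Symmetric Single-Product Firms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical firms simultaneously decide whether to enter a market and, if they enter, choose one product design and its price. Demand is Mixed Logit with an outside good and an arbitrary distribution of tastes. The admissible offers form a compact set with positive markups and fixed costs. We prove that the symmetric mixed-strategy equilibria with a given profit are the solutions of a convex program. With enough potential entrants the equilibrium outcome is therefore unique. With Poisson entry, the averages of a parameter-free fixed-point iteration converge to this outcome from every start with full support. With any fixed number of firms and finitely many offers and consumer types, a symmetric $\varepsilon$-equilibrium can be computed in time polynomial in the problem size and $\log(1/\varepsilon)$. The same problem is PPAD-hard for two-product lines with two markups. Finally, when fixed costs are paid per product, asymmetric and multi-product equilibria are close to the Poisson outcome if concentration and the profit of a marginal firm are small.

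**Contents.** 1. Introduction. 2. A Technical Framework. 3. Computational Methods. 4. Other Equilibria. 5. Other Formulations.

## 1. Introduction

Policy analysis in differentiated product markets commonly pairs Bertrand competition with Mixed Logit demand (Berry et al., 1995). The analyst changes a tax, a regulation or a technology and solves for a new equilibrium. Over a long enough horizon, such changes affect which products are sold as well as their prices (Eizenberg, 2014; Wollmann, 2018). The exercise gives a definite prediction only if an equilibrium exists, is unique, and can be found.

Morrow and Skerlos (2010, 2011) study this computation for a fixed list of products. They factor the first-order conditions as a diagonal matrix times $\mathbf p-\mathbf c-\boldsymbol\zeta(\mathbf p)$ and discard the diagonal factor. The resulting iteration $\mathbf p\leftarrow\mathbf c+\boldsymbol\zeta(\mathbf p)$ is now standard (Conlon and Gortmaker, 2020). They also record what is missing: a convergence proof, a uniqueness theory, a test of global profit maximization, and a law of large numbers for simulated models. For equilibria in product characteristics, they point to best-response iteration, which has no convergence guarantee.

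The guarantees known to us restrict demand. Caplin and Nalebuff (1991) prove existence for single-product firms under a concavity condition on the taste distribution. Aksoy-Pierson et al. (2013) prove existence and uniqueness under bounds on every firm's share of every consumer segment. Nocke and Schutz (2018) treat multi-product firms when demand depends on one scalar aggregate, and Anderson et al. (2020) show that free entry determines such an aggregate. Under Mixed Logit the aggregate is a function of the consumer's type, and even multi-product monopoly pricing is NP-hard (Zhu et al., 2026).

This article shows that the distribution of tastes needs no restriction when identical single-product firms choose their products. Entry, design and price are chosen simultaneously, as design and price are in Choi et al. (1990). We again discard a diagonal factor, this time from the equilibrium inequalities: we divide each deviation's gain by its markup. The conditions that remain are convex. For a compact set of offers with positive markups and fixed costs, and demand with an outside good, this gives four results.

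1. Symmetric mixed equilibria with the same profit give each consumer type the same distribution of utility. With enough potential entrants, profit is zero and this outcome is unique. Under two standard specifications the equilibrium itself is unique (Theorem 2.3, Lemma 2.4).
2. With Poisson entry, an undamped fixed-point iteration converges globally on average, and without averaging if the set of offers $\mathcal Y$ is finite. In that case, from a standard start, $n$ steps leave a residual of order $\log|\mathcal Y|/n$, whatever the demand parameters (Theorem 3.1).
3. With any fixed number of firms and finitely many offers and types, an approximate symmetric equilibrium can be computed in polynomial time (Theorem 3.2). This is not a consequence of symmetry alone, since allowing two markups per firm makes the problem PPAD-hard (Proposition 5.2).
4. With fixed costs paid per product, every Nash equilibrium is close to the Poisson outcome if concentration and the profit of a marginal firm are small. This includes asymmetric and multi-product equilibria (Theorem 4.2).

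A test of global optimality and a law of large numbers for the free-entry model follow in Section 3.4.

Several ingredients have precedents. Randomized entry appears in Sharkey and Sibley (1993) for homogeneous goods, in Levin and Smith (1994) for auctions, and in Seim (2006) for product location. Poisson games are due to Myerson (1998). Anantharam and Baccelli (2020) and Frongillo et al. (2026) study related location games without prices. The convexity we use resembles the social concavity of Even-Dar et al. (2009). Bisection on one payoff parameter solves rank-one bimatrix games (Adsul et al., 2021; Mehta et al., 2015). Our iteration has the form of those of Arimoto (1972) and Cover (1984), and its analysis adapts arguments for such methods (see Zhao, 2023), although it does not use a potential function. The contribution here is that competition in price and design has this structure.

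The scope is limited in three ways. The exact results concern symmetric mixed strategies, and we do not claim that pure equilibria exist. Firms set prices without observing their rivals' entry decisions. We also do not prove convergence of the $\boldsymbol\zeta$ iteration for a fixed list of products.

## 2. A Technical Framework

Table 1 lists the two standing assumptions.

*Table 1. Assumptions.*

| Assumption | Purpose |
|---|---|
| 2.1 | Compactness and continuity; in force throughout |
| 2.2 | To pass from a unique outcome to a unique equilibrium; used only where stated |

### 2.1. Mathematical Notation

For a compact set $\mathcal Y$ and $F\le\infty$, let $\mathcal M_F$ be the finite Borel measures on $\mathcal Y$ with mass at most $F$. We write $\langle f,\nu\rangle=\int f\,d\nu$. Convergence of measures is weak convergence, so $\mathcal M_F$ is compact and metrizable for finite $F$. Double integrals run over $t\in(0,\infty)$ and consumer types $\theta$. A prime denotes a derivative in $t$.

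### 2.2. Consumers, Products, and Choice Probabilities

Types $\theta$ have an arbitrary probability distribution $\mu$. An *offer* $y=(x,p)$ consists of a design $x$ and a price $p$. Type $\theta$ has systematic utility $u(\theta,x,p)\in[-\infty,\infty)$ for this offer and finite systematic utility $\vartheta(\theta)$ for the outside good. Independent standard extreme value shocks are added to all utilities. Define the *attraction*
$$a(\theta,y)=e^{u(\theta,x,p)-\vartheta(\theta)}\in[0,\infty).$$
Facing offers $y_1,\dots,y_J$, type $\theta$ buys product $j$ with probability $a(\theta,y_j)/(1+\sum_k a(\theta,y_k))$.

An offer has markup $m(y)=p-c(x)$, where $c(x)$ is the unit cost. It also has a fixed cost $\kappa(y)$, measured per member of the population.

**Assumption 2.1.** *The set $\mathcal Y\subset\mathbb R^d$ of admissible offers is nonempty and compact. The functions $m$ and $\kappa$ are continuous and positive on $\mathcal Y$. The function $a(\theta,y)$ is continuous in $y$ and measurable in $\theta$.*

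Compactness need not be an exogenous price cap. An offer that loses money for a monopolist is strictly dominated by staying out, so one may take
$$\mathcal Y=\Big\{y:\ m(y)\int\frac{a(\theta,y)}{1+a(\theta,y)}\,d\mu\ \ge\ \kappa(y)\Big\}.\tag{1}$$
Suppose designs range over a compact set and both costs are continuous functions of the design, with $\kappa>0$. Then this set is compact whenever monopoly revenue vanishes, uniformly in $x$, as $p\to\infty$. That holds if the largest willingness to pay over all designs, $W$, has finite mean, because $p\,\mathbb P(W>p)\to0$.

**Example 1.** Let $u=-\alpha p+\beta^\top x+\xi(x)$ with $\xi$ continuous, where $\alpha>0$ and $\beta$ have a joint density. With lognormal coefficients, this is the model of Boyd and Mellman (1980) with an outside good added. If $\alpha$ is lognormal and independent of $\beta$ and $\vartheta$, and these have finite means, then $\mathbb EW<\infty$.

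**Example 2.** (Berry et al., 1995.) Let $u=\alpha\log(\phi-p)+\beta^\top x+\xi(x)$ for $0\le p<\phi$, and $u=-\infty$ for $p\geq\phi$. Here $\alpha>0$ is fixed, $\xi$ is continuous, income $\phi$ is lognormal, and $\beta$ is nondegenerate normal and independent of $\phi$. In this model $W\le\phi$.

In the general results only $a$, $m$ and $\kappa$ matter. An offer can therefore also be a whole product line sold at one common markup, with $a$ the sum of its attractions and any continuous positive fixed cost.

### 2.3. Profits and Equilibrium

Each of $F\ge2$ identical firms either stays out and earns zero, or makes one offer. A symmetric mixed profile is described by $\nu\in\mathcal M_F$: each firm draws its offer from $\nu/F$ and stays out with the remaining probability. We also allow $F=\infty$, meaning that offers, and the rivals faced by any entrant, form a Poisson process with intensity $\nu$.

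Define
$$N_\nu(\theta,t)=\int\big(1-e^{-ta(\theta,y)}\big)\,d\nu(y),\qquad g(N)=\Big(1-\frac NF\Big)^{F-1},\qquad h(N)=\Big(1-\frac NF\Big)^{F},$$
with $g(N)=h(N)=e^{-N}$ if $F=\infty$. In both cases $dh/dN=-g$.

The total attraction $A$ of a firm's rivals satisfies $\mathbb Ee^{-tA}=g(N_\nu)$. Also $1/z=\int_0^\infty e^{-tz}dt$. The expected share of an offer $y$ and the expected share of the outside good are therefore
$$P(y,\nu)=\iint a(\theta,y)\,e^{-t(1+a(\theta,y))}g(N_\nu)\,dt\,d\mu,\qquad P_0(\nu)=\iint e^{-t}h(N_\nu)\,dt\,d\mu.\tag{2}$$

The function
$$G_\nu(\theta,t)=e^{-t}h(N_\nu(\theta,t))$$
is the probability that type $\theta$ obtains utility at most $\vartheta(\theta)-\log t$. We say that two measures have the same *outcome* if these distributions agree for $\mu$-almost every $\theta$. They then have the same $N_\nu$, and hence the same demand function $P(\cdot,\nu)$.

We call $\nu$ an *equilibrium with profit* $\pi\ge0$ if
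$$m(y)P(y,\nu)-\kappa(y)\le\pi\quad\text{for all }y\in\mathcal Y,\text{ with equality }\nu\text{-a.e.},\tag{3}$$
and $\pi=0$ unless $\nu(\mathcal Y)=F$. For finite $F$ these are exactly the symmetric mixed Nash equilibria. Eqn. (3) rules out all deviations in design and price, not only local ones.

**Lemma 2.1.**

(i) $\langle P(\cdot,\nu),\nu\rangle=1-P_0(\nu)$.

(ii) *$P$ and $P_0$ are jointly continuous in $(y,\nu)$ on sets of bounded mass.*

(iii) *$P(y,\cdot)$ and $P_0$ are convex. If $P_0$ is affine on the segment joining two measures, those measures have the same outcome.*

(iv) *If $F=\infty$, then $P(y,\cdot)$ is log-convex.*

*Proof.* For (i), note that $N_\nu'=\int ae^{-ta}d\nu$. The left side is thus $-\iint e^{-t}\,(h(N_\nu))'\,dt\,d\mu$, and integration by parts gives the claim.

Claim (ii) follows from dominated convergence. The integrands in Eqn. (2) are at most $e^{-t}(1+\max_ya(\theta,y))$, and their integrals in $t$ are at most one.

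For (iii), $N_\nu$ is linear in $\nu$, $g$ is convex, and $h$ is strictly convex. If $P_0$ is affine on a segment, the two functions $N$ agree for almost every $(\theta,t)$. They are continuous in $t$, so for almost every $\theta$ they agree for all $t$.

For (iv), $P(y,\cdot)$ is a nonnegative mixture of exponentials of linear functions, and Hölder's inequality applies. ∎

### 2.4. The Convex Form of the Equilibrium Conditions

Define the share an offer needs in order to earn $\pi$:
$$b_\pi(y)=\frac{\kappa(y)+\pi}{m(y)}.$$
Write $b=b_0$ for the break-even share, and let $b_*=\min_{\mathcal Y}b>0$.

**Theorem 2.2.** *Let $\nu\in\mathcal M_F$ and $\pi\ge0$, with $\nu(\mathcal Y)=F$ if $\pi>0$. Then $\nu$ is an equilibrium with profit $\pi$ if and only if*
$$P(y,\nu)\le b_\pi(y)\quad\text{for all }y\in\mathcal Y,\tag{4}$$
$$P_0(\nu)+\langle b_\pi,\nu\rangle\le1.\tag{5}$$
*Both conditions are convex in $\nu$. Moreover, Eqn. (4) implies the reverse of the inequality in Eqn. (5).*

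*Proof.* Eqn. (4) is the inequality in Eqn. (3) divided by $m(y)$. By Lemma 2.1(i),
$$P_0(\nu)+\langle b_\pi,\nu\rangle-1=\langle b_\pi-P(\cdot,\nu),\nu\rangle.$$
Under Eqn. (4) the right side is nonnegative. It is zero exactly when equality holds $\nu$-a.e. Convexity is Lemma 2.1(iii). ∎

The equilibria with profit $\pi$, when there are any, thus minimize the convex function $P_0+\langle b_\pi,\cdot\rangle$ subject to Eqn. (4) and the mass constraint.

Division by the markup is the essential step. Total profit depends on which firm makes each sale. Total sales depend only on whether the consumer buys at all, and are concave in $\nu$.

### 2.5. Existence and Uniqueness

**Assumption 2.2.** *If a finite signed measure $\tau$ on $\mathcal Y$ satisfies $\int a(\theta,y)\,d\tau(y)=0$ for $\mu$-a.e. $\theta$, then $\tau=0$.*

**Theorem 2.3.** *Let $F\in\{2,3,\dots,\infty\}$.*

(i) *An equilibrium exists.*

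(ii) *Equilibria with the same profit have the same outcome. Under Assumption 2.2 they are equal.*

(iii) *If $F>1/b_*$, every equilibrium has zero profit. The equilibrium outcome is then unique, and under Assumption 2.2 so is the equilibrium.*

*Proof.* For (ii), take two equilibria with profit $\pi$. By Theorem 2.2, every point of the segment joining them satisfies Eqn. (5) with equality. So $P_0$ is affine on the segment, and Lemma 2.1(iii) shows that the outcomes agree. Since $N_\nu'(\theta,0)=\int a(\theta,y)\,d\nu$, Assumption 2.2 then identifies $\nu$.

For (iii), Eqn. (5) gives $\nu(\mathcal Y)\le1/b_*<F$, so $\pi=0$.

For (i), first let $F$ be finite. A symmetric game with a compact metric strategy space and continuous payoffs has a symmetric mixed equilibrium (Becker and Damianov, 2006). This applies with staying out treated as an isolated strategy.

Now let $F\to\infty$. These equilibria eventually have zero profit and mass at most $1/b_*$, so a subsequence converges. On $[0,1/b_*]$, both $g$ and $h$ converge uniformly to $e^{-N}$. By Lemma 2.1(ii), the limit satisfies Eqns. (4) and (5) with $F=\infty$ and $\pi=0$. ∎

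The hypothesis in (iii) says that there are more potential entrants than could ever break even together. We refer to this case as *free entry*.

**Lemma 2.4.** *Examples 1 and 2 satisfy Assumption 2.2.*

*Proof.* In Example 1, the real-analytic function $(\alpha,\beta)\mapsto\int e^{-\alpha p+\beta^\top x}e^{\xi(x)}d\tau$ vanishes on a set of positive Lebesgue measure, hence everywhere. All moments of the compactly supported measure $e^\xi\tau$ therefore vanish, and $\tau=0$.

In Example 2, the integral $\int(\phi-p)_+^\alpha e^{\beta^\top x+\xi(x)}d\tau$ vanishes for almost all $(\phi,\beta)$. Multiply by $e^{-s\phi}$, where $s>0$, and integrate over $\phi>0$. Up to a positive factor, this replaces $(\phi-p)_+^\alpha$ by $e^{-sp}$, which returns us to Example 1. ∎

Without free entry, the profit level cannot be dropped from (ii).

**Example 3.** Take two firms, one consumer type, $\kappa=1/2$, and two offers with $(a,m)=(1,5)$ and $(a,m)=(4,2)$. If both firms make the first offer, each earns $5/3$ before fixed costs, and switching earns $4/3$. If both make the second, each earns $8/9$, and switching earns $5/6$. Both profiles are equilibria.

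## 3. Computational Methods

Table 2 summarizes the methods in this section.

*Table 2. Methods and guarantees.*

| Method | Setting | Guarantee |
|---|---|---|
| Entry iteration | Poisson entry | Global convergence |
| Bisection on profit | Any finite $F$; finitely many offers and types | Polynomial time |
| $\boldsymbol\zeta$ iteration with entry | Negligible sellers; utility linear in price | Monotone ascent |

### 3.1. Fixed-Point Iteration

Let $F=\infty$. The *entry iteration* multiplies the rate of entry at each offer by the ratio of its gross profit to its fixed cost:
$$d\nu_{n+1}(y)=\frac{P(y,\nu_n)}{b(y)}\,d\nu_n(y).\tag{6}$$
It has no step size and solves no linear systems. By Lemma 2.1(i),
$$\langle b,\nu_{n+1}\rangle=1-P_0(\nu_n)\le1.\tag{7}$$
We may therefore assume that the starting measure lies in the compact set $\mathcal K=\{\nu:\langle b,\nu\rangle\le1\}$.

Suppose $P(y,0)>0$ for all $y\in\mathcal Y$, as holds for the set in Eqn. (1). Then $\log(P/b)$ is continuous on $\mathcal Y\times\mathcal K$. Let $\omega(r)$ be its modulus of continuity in $y$, uniform over $\mathcal K$. For $\nu_0$ with full support, define
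$$v(r)=\inf_{y\in\mathcal Y}\int_{|z-y|\le r}b\,d\nu_0,\qquad \varepsilon_n=\inf_{r>0}\Big\{\omega(r)+\frac1n\log\frac1{v(r)}\Big\}.$$
By compactness, $v(r)>0$ for every $r>0$ and $\omega(r)\to0$ as $r\to0$. Hence $\varepsilon_n\to0$.

**Theorem 3.1.** *Let $F=\infty$ and $P(y,0)>0$ on $\mathcal Y$. Let $\nu_0\in\mathcal K$ have full support, and set $\bar\nu_n=n^{-1}\sum_{i=0}^{n-1}\nu_i$.*

(i) *For every $n\ge1$,*
$$P(y,\bar\nu_n)\le e^{\varepsilon_n}b(y)\ \text{ for all }y,\qquad P_0(\bar\nu_n)+\langle b,\bar\nu_n\rangle\le1+\frac1n.$$
*Every limit point of $(\bar\nu_n)$ is an equilibrium. Under Assumption 2.2, $\bar\nu_n$ converges to the unique equilibrium.*

(ii) *If $\mathcal Y$ is finite and $\nu_0(y)=1/(|\mathcal Y|\,b(y))$, then $\varepsilon_n\le\log|\mathcal Y|/n$.*

(iii) *If $\mathcal Y$ is finite, the sequence $\nu_n$ itself converges to an equilibrium.*

*Proof.* (i) Let
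$$f_n(y)=\frac1n\sum_{i<n}\log\frac{P(y,\nu_i)}{b(y)},$$
so that $d\nu_n=e^{nf_n}d\nu_0$. The function $f_n$ has modulus of continuity at most $\omega$. For any $y$ and $r$, Eqn. (7) gives
$$1\ge\int e^{nf_n}b\,d\nu_0\ge v(r)\,e^{n(f_n(y)-\omega(r))}.$$
Thus $f_n\le\varepsilon_n$. Log-convexity gives $\log(P(y,\bar\nu_n)/b(y))\le f_n(y)$, which proves the first inequality.

For the second, the convexity of $P_0$ and Eqn. (7) give
$$P_0(\bar\nu_n)+\langle b,\bar\nu_n\rangle\le\frac1n\sum_{i<n}\big(1-\langle b,\nu_{i+1}\rangle+\langle b,\nu_i\rangle\big)\le1+\frac1n.$$
Limit points satisfy Eqns. (4) and (5) by continuity. The last claim follows from compactness and Theorem 2.3.

(ii) Take $r$ smaller than the distance between any two offers. Then $\omega(r)=0$ and $v(r)=1/|\mathcal Y|$.

(iii) Fix an equilibrium $\nu^*$ and write $P^*=P(\cdot,\nu^*)$. With the convention $0\log0=0$, define
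$$V(\nu)=\sum_yb(y)\Big[\nu^*(y)\log\frac{\nu^*(y)}{\nu(y)}-\nu^*(y)+\nu(y)\Big]\ge0.$$
Since $b=P^*$ on the support of $\nu^*$, Eqns. (6) and (7) give
$$V(\nu_n)-V(\nu_{n+1})=\sum_y\nu^*(y)P^*(y)\log\frac{P(y,\nu_n)}{P^*(y)}+\langle b,\nu_n\rangle-1+P_0(\nu_n).$$

Let $D$ denote the derivative at $\nu^*$ in the direction $\nu_n-\nu^*$. By log-convexity, the sum on the right is at least $\sum_y\nu^*(y)\,DP(y,\cdot)$. Differentiating Lemma 2.1(i) shows that this lower bound equals $-DP_0-\langle P^*,\nu_n-\nu^*\rangle$. Using $\langle P^*,\nu^*\rangle=1-P_0(\nu^*)$, we obtain
$$V(\nu_n)-V(\nu_{n+1})\ge\big[P_0(\nu_n)-P_0(\nu^*)-DP_0\big]+\langle b-P^*,\nu_n\rangle.$$
Both terms on the right are nonnegative. They are therefore summable, and both vanish at any limit point $\hat\nu$.

The vanishing of the first term makes $P_0$ affine between $\nu^*$ and $\hat\nu$, so $P(\cdot,\hat\nu)=P^*\le b$. The vanishing of the second gives equality $\hat\nu$-a.e. Hence $\hat\nu$ is an equilibrium.

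Now repeat the argument with $\nu^*=\hat\nu$. Then $V(\nu_n)$ is nonincreasing and tends to zero along a subsequence. So $V(\nu_n)\to0$, and $\nu_n\to\hat\nu$. ∎

On a continuum of offers, suppose $\omega(r)=O(r)$ and $v(r)$ is at least a constant multiple of $r^d$. Taking $r=1/n$ then gives $\varepsilon_n=O(d\log n/n)$.

### 3.2. A Fixed Number of Firms

Without free entry, the profit level is unknown and there may be several equilibria. It is only one unknown, however, and bisection can locate it. An *$\varepsilon$-equilibrium* is a profile from which no deviation gains more than $\varepsilon$.

**Theorem 3.2.** *Let $F\ge2$ be finite, let $\mathcal Y$ be finite, and let $\mu$ have finite support. Suppose the type weights and the values of $a$, $m$ and $\kappa$ are given as rational numbers. Then a symmetric $\varepsilon$-equilibrium can be computed in time polynomial in $F$, the length of these data, and $\log(1/\varepsilon)$.*

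*Proof.* Scale money so that $m\le1$. Treat staying out as an offer $\varnothing$ with $a=0$, $m=1$ and $\kappa=0$. A mixed strategy is a point $\sigma$ in the simplex on $\mathcal Y\cup\{\varnothing\}$, and $\nu=F\sigma|_{\mathcal Y}$. For $\pi\in[0,1]$ define
$$r_\pi(y,\sigma)=P(y,\nu)-b_\pi(y),\qquad w_\pi(\sigma)=\max_yr_\pi(y,\sigma),$$
$$\Delta_\pi(\sigma)=w_\pi(\sigma)-\sum_y\sigma_y\,r_\pi(y,\sigma)\ge0.$$
The profit from $y$ is $\pi+m(y)\,r_\pi(y,\sigma)$. We look for $\pi$ and $\sigma$ that make both $\Delta_\pi(\sigma)$ and $|w_\pi(\sigma)|$ small.

*Evaluating demand.* For one type, the integrand in Eqn. (2) is
$$a\,e^{-t(1+a)}\Big(\sum_z\sigma_ze^{-ta_z}\Big)^{F-1},$$
where $a$ and $a_z$ are that type's attractions for $y$ and $z$. It is entire in $t$ and has modulus at most $a$ on $\operatorname{Re}t\ge0$.

Discarding $t<\eta/(1+a)$ and $t>\log(1/\eta)$ changes the integral by at most $2\eta$. The remaining range is covered by $O(\log(1+a)+\log(1/\eta))$ intervals of the form $[s,2s]$. On each of them, Cauchy's estimate on the disc with center and radius $3s/2$ bounds the $k$th Taylor term by $a3^{-k}$. These terms are obtained by multiplying truncated exponential series. So $P$ can be evaluated to any number of bits in polynomial time.

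*The problem for fixed $\pi$.* By Lemma 2.1,
$$\sum_y\sigma_y\,r_\pi(y,\sigma)=\frac{1-P_0(\nu)}F-\sum_y\sigma_y\,b_\pi(y)$$
is concave, and $w_\pi$ is convex. Thus $\Delta_\pi$ is convex.

The minimum of $\Delta_\pi$ is zero. Indeed, the finite symmetric game in which a firm receives its share minus $b_\pi(y)$ has a symmetric equilibrium (Nash, 1951). The Lipschitz constant of $\Delta_\pi$ in the $\ell_1$ norm is at most $F+\max b_1$.

The ellipsoid method minimizes a Lipschitz convex function on a simplex to accuracy $\delta$ from approximate function values. Its running time is polynomial in the dimension and in the logarithms of $1/\delta$ and of the Lipschitz constant (Grötschel et al., 1988, Section 4.3). So for any $\pi$ we can find $\sigma$ with $\Delta_\pi(\sigma)\le\delta$.

*Bisection on $\pi$.* For every $\sigma$ we have $w_0(\sigma)\ge r_0(\varnothing,\sigma)=0$ and $w_1(\sigma)\le0$. Bisect on $\pi$, solving the convex problem at each trial value and evaluating $w$ to accuracy $\delta$. This yields pairs $(\pi^\pm,\sigma^\pm)$ with
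$$0\le\pi^+-\pi^-\le\delta\min m,\qquad\Delta_{\pi^\pm}(\sigma^\pm)\le\delta,\qquad w_{\pi^-}(\sigma^-)\ge-\delta,\qquad w_{\pi^+}(\sigma^+)\le\delta.$$
Put $\pi=\pi^-$. Since $0\le r_\pi-r_{\pi^+}\le\delta$, both $\Delta_\pi(\sigma^+)$ and $w_\pi(\sigma^+)$ are at most $2\delta$.

*Bisection on a segment.* The points $\sigma^-$ and $\sigma^+$ may be far apart. Convexity nevertheless gives $\Delta_\pi\le2\delta$ on the whole segment between them. Along this segment, parametrized by $[0,1]$, the function $w_\pi$ is $(F-1)$-Lipschitz. A second bisection, stopped at length $\delta/F$, therefore finds $\sigma$ with
$$\Delta_\pi(\sigma)\le2\delta,\qquad-\delta\le w_\pi(\sigma)\le3\delta.$$
Against $\sigma$, every deviation earns at most $\pi+3\delta$. The strategy $\sigma$ itself earns
$$\pi+\sum_y\sigma_y\,m(y)(r_\pi-w_\pi)+w_\pi\sum_y\sigma_y\,m(y)\ \ge\ \pi-3\delta.$$
Taking $\delta=\varepsilon/6$ in the scaled units completes the proof. ∎

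Suppose instead that $\mathcal Y$ is a continuum and profit is $\ell$-Lipschitz in a firm's own offer. An $\varepsilon$-equilibrium on an $(\varepsilon/\ell)$-net is then a $2\varepsilon$-equilibrium of the full game. For fixed $d$, the net has size polynomial in $\ell/\varepsilon$.

### 3.3. The ζ Fixed-Point Iteration with Entry

Eqn. (6) reweights offers without moving them. In the monopolistically competitive version of the model, where each seller is negligible, the $\boldsymbol\zeta$ map supplies a matching price step.

Let $\mu$ have finite support, let $u=u_0(\theta,x)-\alpha(\theta)p$ with $u_0$ finite and $\alpha>0$, and let the fixed cost depend only on the design. A measure $\nu$ of negligible sellers gives $Z_\nu=1+\int a\,d\nu$. Each seller of $y$ has demand $\int a/Z_\nu\,d\mu$. Consider
$$\Phi(\nu)=\int\log Z_\nu\,d\mu-\langle b,\nu\rangle.$$
Up to a constant, the first term is the aggregate inclusive value of Morrow and Skerlos (2010). The function $\Phi$ is concave, and its derivative in the direction of a unit mass at $y$ is demand minus $b(y)$. Its maximizers are therefore exactly the zero-profit equilibria of this model. This problem has the form of nonparametric mixture estimation (Lindsay, 1983).

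Let $\nu$ put mass $n_j>0$ on $y_j=(x_j,p_j)$, where $p_j>c_j$. Write
$$P_j^L=\frac{n_j\,a(\theta,y_j)}{Z_\nu},\qquad P_j=\int P_j^L\,d\mu,\qquad\lambda_j=-\int\alpha P_j^L\,d\mu.$$
With negligible sellers, the $\boldsymbol\zeta$ map reduces to $\zeta_j=-P_j/\lambda_j$.

**Proposition 3.3.** *In this model, with prices unrestricted above cost, the simultaneous update*
$$p_j\leftarrow c_j+\zeta_j,\qquad n_j\leftarrow\zeta_jP_j/\kappa_j$$
*strictly increases $\Phi$, unless it changes nothing.*

*Proof.* Consider any new masses $\hat n_j$ and markups $\hat m_j$. Jensen's inequality gives
$$\log\frac{Z_{\hat\nu}}{Z_\nu}\ge\sum_jP_j^L\Big[\log\frac{\hat n_j}{n_j}-\alpha(\hat m_j-m_j)\Big].$$
Hence $\Phi(\hat\nu)-\Phi(\nu)\ge\sum_j[\chi_j(\hat n_j,\hat m_j)-\chi_j(n_j,m_j)]$, where
$$\chi_j(n,m)=P_j\log n+\lambda_jm-n\kappa_j/m.$$
Put $s=n\kappa_j/m$. Up to a constant, $\chi_j=(P_j\log s-s)+(P_j\log m+\lambda_jm)$. Its unique maximizer is $s=P_j$, $m=\zeta_j$, which is the stated update. ∎

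The $\boldsymbol\zeta$ step is thus part of an EM step (Dempster et al., 1977). Ascent does not imply convergence to a global maximizer, since a profitable offer may lie far from all current ones.

### 3.4. Practical Considerations

**3.4.1. Simulation.** Simulated free-entry equilibria obey a law of large numbers.

**Proposition 3.4.** *Fix $\mathcal Y$ and $F>1/b_*$. Let $\nu^S$ be any equilibrium of the model in which $\mu$ is replaced by the empirical distribution of $S$ independent draws. Almost surely, every limit point of $(\nu^S)$ is an equilibrium of the original model. Under Assumption 2.2 for $\mu$, the sequence converges to the unique equilibrium.*

*Proof.* Each $\nu^S$ has zero profit and lies in $\mathcal K$. The $t$-integrals in Eqn. (2) are bounded by one and are continuous on the compact metric space $\mathcal Y\times\mathcal K$. Their sample averages therefore converge uniformly, almost surely (van der Vaart, 1998, Example 19.8). So Eqns. (4) and (5) pass to the limit. ∎

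**3.4.2. Termination Conditions.** Under free entry, an iteration should stop when the residuals
$$\varepsilon_E=\max_y\Big(\frac{P(y,\nu)}{b(y)}-1\Big)_+,\qquad\varepsilon_V=\big(P_0(\nu)+\langle b,\nu\rangle-1\big)_+\tag{8}$$
are small. They vanish only at true equilibria, so no second-order test is needed. Computing $\varepsilon_E$ requires a global search over one offer, whose dimension does not grow with the number of products sold. For Poisson entry, Corollary 4.3 converts these residuals into a bound on the error in the outcome.

## 4. Other Equilibria

This section shows that the Poisson outcome also approximates equilibria that are neither symmetric nor single-product. Throughout, $\nu^*$ is a Poisson equilibrium, and
$$M^*=t+N_{\nu^*},\qquad G^*=e^{-M^*},\qquad P^*=P(\cdot,\nu^*),\qquad P_0^*=P_0(\nu^*).$$

### 4.1. Asymmetric and Multi-Product Firms

Let finitely many firms each choose a finite list of offers from $\mathcal Y$, paying $\kappa(y)$ for each product. Firms may have different sets of feasible lists, provided that deleting a product from a feasible list leaves it feasible.

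Fix independent mixed strategies, and let $\nu$ be the expected counting measure of the products offered. Let $A_f(\theta)$ be the total attraction of firm $f$'s list. Define
$$G_f=\mathbb Ee^{-tA_f},\qquad L_f=-\log G_f,\qquad L=t+\sum_fL_f,\qquad G=e^{-L}.$$
As before, $G$ describes each type's distribution of utility. The outside good has share $Q_0=\iint G\,dt\,d\mu$. An additional firm offering $y$ would obtain the share $Q(y)=\iint ae^{-ta}G\,dt\,d\mu$.

Borrowing a term from Baumol et al. (1982), call the profile *$\varepsilon$-sustainable* if
$$Q(y)\le(1+\varepsilon)\,b(y)\ \text{ for all }y,\qquad\langle b,\nu\rangle\le1-Q_0.\tag{9}$$

**Lemma 4.1.** *Suppose some firm can make any single offer in $\mathcal Y$, and earns $\underline\pi$ in a Nash equilibrium. Then that equilibrium is $\varepsilon$-sustainable with $\varepsilon=\underline\pi/\min\kappa$.*

*Proof.* By deviating to the single offer $y$, this firm obtains a share of at least $Q(y)$. Thus $m(y)Q(y)-\kappa(y)\le\underline\pi$, which gives the first condition.

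Deleting a product saves its fixed cost and weakly raises the firm's other sales, all of which have positive markups. So every product $y$ in an optimal list has expected share at least $b(y)$. Summing over products and taking expectations gives the second condition. ∎

In particular, $\varepsilon=0$ if such a firm is inactive.

We measure concentration by
$$H=\iint G\sum_fL_fL_f'\,dt\,d\mu\ \le\ 1.$$
For pure strategies, $L_f=tA_f$. Then $H$ is the Herfindahl index within a consumer type, averaged over types. Eqn. (9) does not involve ownership, so in the pure case each product may be counted as a separate firm. For a symmetric profile of $F$ firms,
$$H\le\int_0^\infty F\ell\,e^{-F\ell}\,d\ell=\frac1F.$$

**Theorem 4.2.** *Every $\varepsilon$-sustainable profile satisfies*
$$\iint(G-G^*)^2\,|G'|\,dt\,d\mu\le6\,(H+\varepsilon).$$

The left side is the Cramér–von Mises discrepancy between the two distributions of utility, averaged over types.

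*Proof.* Put $M=t+N_\nu$. Integrate the first condition of Eqn. (9) against $\nu^*$, and use $\langle b,\nu^*\rangle=1-P_0^*$. This gives
$$\iint G\,{M^*}'\,dt\,d\mu-Q_0\le1-P_0^*+\varepsilon.$$
Next integrate $P^*\le b$ against $\nu$, and use the second condition of Eqn. (9). This gives
$$\iint G^*M'\,dt\,d\mu-P_0^*\le1-Q_0.$$
Adding the two inequalities,
$$\iint\big(G\,{M^*}'+G^*M'\big)\,dt\,d\mu\le2+\varepsilon.\tag{10}$$

From here on, $\mathbb E$ refers to drawing $\theta$ from $\mu$ and then $t$ from the density $|G'|=L'G$. Then $L$ is a standard exponential variable, so $\mathbb EL=1$. Also $\mathbb EM^*=\iint G\,{M^*}'\,dt\,d\mu$, by Fubini's theorem. Define
$$\rho=\frac{1+\sum_fG_fL_f'}{L'}\in(0,1],\qquad R=\frac{\rho\,G^*}{G}.$$

Here $\rho$ is an average of $1$ and the $G_f$, with weights $1/L'$ and $L_f'/L'$. By Jensen's inequality, $-\log\rho\le\sum_fL_fL_f'/L'$. Hence
$$\mathbb E(-\log\rho)\le H.$$

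The quantity $G_fL_f'=-G_f'$ is the mean of $A_fe^{-tA_f}$ over firm $f$'s lists. For each list, $A_fe^{-tA_f}$ is at most the sum of $ae^{-ta}$ over its products. So $\rho L'\le M'$, and
$$\mathbb ER\le\iint G^*M'\,dt\,d\mu.$$

Since $\log R=\log\rho-M^*+L$, Eqn. (10) now gives
$$\mathbb E\,[R-1-\log R]=\mathbb ER+\mathbb EM^*-2+\mathbb E(-\log\rho)\le\varepsilon+H.$$
By Taylor's theorem, and because $G$ and $\rho G^*$ are at most one,
$$R-1-\log R\ge\frac{(R-1)^2}{2\max(1,R)^2}\ge\frac{(\rho G^*-G)^2}{2}.$$
Also $(G^*-\rho G^*)^2\le1-\rho\le-\log\rho$. The triangle inequality yields
$$\big(\mathbb E(G-G^*)^2\big)^{1/2}\le\sqrt{2(H+\varepsilon)}+\sqrt H.$$
The claim follows because $(1+\sqrt2)^2<6$. ∎

For example, the symmetric equilibrium outcome with $F>1/b_*$ firms has discrepancy at most $6/F$ from the Poisson outcome.

**Corollary 4.3.** *Let $F=\infty$, and let $\nu$ have the residuals in Eqn. (8). Then*
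$$\iint(G_\nu-G^*)^2\,|G_\nu'|\,dt\,d\mu\le2(\varepsilon_E+\varepsilon_V).$$

*Proof.* Repeat the proof of Theorem 4.2 with $L=M$ and $\rho=1$. The right side of Eqn. (10) becomes $2+\varepsilon_E+\varepsilon_V$. ∎

### 4.2. Pure Strategies

Two pure profiles can be compared directly through $Z(\theta)=1+\sum_ja(\theta,y_j)$. Up to the term $\vartheta(\theta)$, the logarithm of $Z$ is the inclusive value.

**Proposition 4.4.** *Let two pure profiles both be $\varepsilon$-sustainable, with product-level indices $H$ and $\hat H$. Then*
$$\int\Big(\frac{Z-\hat Z}{Z+\hat Z}\Big)^2d\mu\le2(H+\hat H)+\varepsilon.$$

*Proof.* Let $\hat a_j$ be the attractions in the second profile, and put $\hat H_\theta=\sum_j(\hat a_j/\hat Z)^2$. Define $H_\theta$ similarly. Jensen's inequality, with weights $1/\hat Z$ and $\hat a_j/\hat Z$, gives
$$\frac1Z+\sum_j\frac{\hat a_j}{Z+\hat a_j}\ge\frac1{Z/\hat Z+\hat H_\theta}.$$
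By Eqn. (9), the left side integrates to at most $Q_0+1-\hat Q_0+\varepsilon$. Adding the same inequality with the profiles exchanged,
$$\int\Big[\frac1{Z/\hat Z+\hat H_\theta}+\frac1{\hat Z/Z+H_\theta}\Big]d\mu\le2+2\varepsilon.$$
Apply $1/w\ge2s-s^2w$ to the first term with $s=2\hat Z/(Z+\hat Z)$, and to the second with $s=2Z/(Z+\hat Z)$. The integrand is then at least
$$2+2\Big(\frac{Z-\hat Z}{Z+\hat Z}\Big)^2-4(H_\theta+\hat H_\theta).$$
Integrating gives the claim. ∎

This also applies to the pricing game without entry.

**Corollary 4.5.** *Consider two pure Bertrand-Nash price equilibria for a fixed list of products sold by single-product firms. Suppose each firm's two gross profits are positive and differ by a factor of at most $1+\varepsilon$. Then the bound in Proposition 4.4 holds.*

*Proof.* Let $\mathcal Y$ consist of the offers made in the two equilibria. Set each product's fixed cost equal to the smaller of its two gross profits. Every product then breaks even in both equilibria. An entrant copying product $j$ earns no more than firm $j$ would earn by deviating to the same price. So both equilibria are $\varepsilon$-sustainable. ∎

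## 5. Other Formulations

### 5.1. Variational Methods

Morrow and Skerlos (2010) show that the natural variational inequality in prices can have exponentially many spurious solutions. A formulation in $\nu$ has none. Under free entry, the equilibria are exactly the measures $\nu$ satisfying
$$\langle b-P(\cdot,\nu),\hat\nu-\nu\rangle\ge0\quad\text{for all }\hat\nu\in\mathcal M_F.$$
Indeed, this inequality is the equilibrium condition for the game with payoffs $P-b$, whose equilibria have zero payoff by the mass bound in Theorem 2.3(iii). The inequality is also monotone.

**Proposition 5.1.** *For all $\nu,\hat\nu\in\mathcal M_F$, we have $\langle P(\cdot,\nu)-P(\cdot,\hat\nu),\nu-\hat\nu\rangle\le0$.*

*Proof.* Write $P=P(\cdot,\nu)$ and $\hat P=P(\cdot,\hat\nu)$, and consider total sales at the midpoint of $\nu$ and $\hat\nu$. Total sales are concave, so they are at least $(\langle P,\nu\rangle+\langle\hat P,\hat\nu\rangle)/2$. Demand is convex, so they are at most $\langle P+\hat P,\nu+\hat\nu\rangle/4$. Comparing the two bounds gives the claim. ∎

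### 5.2. Product Lines with Two Markups

Theorem 3.2 covers product lines sold at a common markup. Unless PPAD problems can be solved in polynomial time, it cannot be extended to lines with two markups.

**Proposition 5.2.** *Suppose each of two identical firms either stays out or chooses from a given finite list of two-product lines, whose two markups may differ. Under Mixed Logit demand with finitely many types, computing a symmetric $\varepsilon$-equilibrium, with $\varepsilon$ given in binary, is PPAD-hard.*

*Proof.* Computing such an equilibrium of a symmetric bimatrix game with matrix $B\in[0,1]^{n\times n}$ is PPAD-hard (Chen et al., 2009, with the symmetrization of Gale et al., 1950). We encode this game, taking $\varepsilon\le1/(16n)$.

There are $n$ lines and $n$ equally likely types. Each line has fixed cost $1/(8n)$, a main product with markup $1$, and a second product with markup $\varepsilon$. Type $i$ has attraction $1$ for the main product of line $i$, attraction $t_{ij}$ for the second product of each line $j\ne i$, and attraction $0$ for everything else. Choose $t_{ij}\in[2/5,2]$ so that
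$$\frac1{2+t_{ij}}=\frac13+\frac{B_{ij}-B_{jj}}{12}.$$

Against line $j$, the main product of line $i$ earns $1/n$ times the right side, and this remains true for $j=i$. Against an absent rival it earns $1/(2n)$. The second product earns between $0$ and $\varepsilon$.

Entry therefore always yields at least $1/(8n)$. An $\varepsilon$-equilibrium thus stays out with probability at most $8n\varepsilon\le1/2$. Up to an error of $\varepsilon$ and terms that do not depend on $i$, line $i$ earns $B_{ij}/(12n)$ against line $j$. Conditional on entry, the strategy is consequently a symmetric $72n\varepsilon$-equilibrium of $B$. ∎
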